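# In the Long Run, Only Bias and Singular Dependence Break Membership Inference Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Humphries et al. showed that the bounds Differential Privacy (DP) places on membership inference can fail when training samples are not independent and identically distributed (IID). They name two causes, bias and correlation. We ask which of these persists when the data owner keeps collecting samples from one stationary source.

Suppose the source is ergodic and each sample has a density given its past. We prove that the worst-case membership advantage against ε-DP learning converges to tanh(ε/4), exactly its IID value, however strong or long-ranged the correlation. The same holds for approximate DP if samples have a density given both past and future.

Neither condition can be dropped. For Gaussian time series with a smooth spectral density, we determine exactly when approximate DP fails. A zero of infinite order permits advantage tending to 1 for every ε, δ > 0, while finite-order zeros have no effect. Pure DP tolerates any set of zeros of measure zero. On band-limited data, its worst-case advantage is Θ(√ε).

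## 1 Introduction

A Membership Inference Attack (MIA) decides whether a given sample was used to train a model. For IID data, DP bounds the advantage of every such attack [8, 20]. Humphries et al. [8] extend the membership experiment to dependent data, subject to a fairness requirement: members and non-members must have the same marginal distribution. They then break the IID bound by drawing the whole training set from one randomly chosen subpopulation.

That example combines two effects. The samples are correlated, and the training set is biased, because it never comes to resemble the population. Many sources, such as a sensor that records for a long time, have only the first property. Existing guarantees for them deteriorate with the strength of the correlation, even for arbitrarily large training sets [11, 16, 21]. This suggests that a model trained on strongly correlated data behaves as if ε were much larger.

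We show that, in the experiment of [8], this penalty disappears in the limit for a broad class of sources. Our contributions are as follows.

- **A limit theorem.** Under a density condition, the limiting worst-case advantage lies between $\max\{\tau,\beta\}$ and $\tau+\beta$. Here $\tau=\tanh(\varepsilon/4)$ and $\beta$ is the long-run bias of the source. No mixing assumption is needed (Section 3).
- **Spectral guarantees.** For Gaussian sources, pure DP attains the IID value whenever the spectral density is positive almost everywhere. This includes sources that are perfectly predictable from their past (Section 4).
- **Matching attacks.** We show how zeros of the spectral density break the bound (Section 5). On one explicit Gaussian source, the advantage under pure DP tends to $\tau$, while approximate DP allows advantage tending to 1 with $\varepsilon\to0$ and $\delta=\exp(-n^{\Omega(1)})$.

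**Table 1: Limiting worst-case advantage for a Gaussian source with smooth spectral density $f$**

| Zeros of $f$ | Pure DP | Approximate DP |
|---|---|---|
| None, or all of finite order | $\tau$ | $\tau$, for every $\delta_n\to0$ |
| Measure zero, at least one of infinite order | $\tau$ | $1$, for every fixed $\delta>0$ |
| Include an interval | $\Theta(\sqrt\varepsilon)$ for $\varepsilon\le1$ | $1$, for every fixed $\delta>0$ |

## 2 Preliminaries

A *source* is a stationary process $(z_t)_{t\in\mathbb Z}$ on a standard Borel space $\mathcal Z$ whose marginal $\mathcal D$ has no atoms. The training set is $S=(z_1,\dots,z_n)$, and $\hat{\mathcal D}_S$ is its empirical distribution. We write TV for total variation distance, KL for relative entropy, and $d_H$ for Hamming distance.

### 2.1 Membership Inference Attacks

For a source, the non-IID experiment of [8] takes the following form.

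> **Algorithm 1: Membership experiment**
> 1. Draw $S$ from the source and train $a=A(S)$.
> 2. On a fair coin flip, let $z$ be either a uniformly chosen entry of $S$ or an independent draw from $\mathcal D$.
> 3. The attack knows $A$, $n$ and the law of the source. It receives $(z,a)$ and guesses the coin.

The model and the attack's coins determine the set $T\subseteq\mathcal Z$ of points that would be declared members. The membership advantage is

$$\mathtt{Adv}=\mathbb E\big[\hat{\mathcal D}_S(T)-\mathcal D(T)\big].$$

Let $\mathcal D_\infty$ be the law of $z_0$ given the shift-invariant σ-field. By the ergodic theorem, $\hat{\mathcal D}_S(C)\to\mathcal D_\infty(C)$ almost surely for each fixed set $C$. The *bias* of the source is

$$\beta=\mathbb E\,\mathrm{TV}(\mathcal D_\infty,\mathcal D).$$

Ergodic sources have $\beta=0$. In the mixture example of [8], $\mathcal D_\infty$ is the chosen subpopulation.

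### 2.2 Differential Privacy

An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr(A(S)\in\mathcal R)\le e^\varepsilon\Pr(A(S')\in\mathcal R)+\delta$ for all events $\mathcal R$ and all $S,S'\in\mathcal Z^n$ with $d_H(S,S')\le1$. It is *pure* if $\delta=0$. When $d_H(S,S')\le p$, iteration gives

$$\Pr(A(S)\in\mathcal R)\le e^{p\varepsilon}\big(\Pr(A(S')\in\mathcal R)+p\delta\big).\tag{1}$$

By post-processing, we may assume that $A$ outputs $T$. Let $\mathtt{Adv}_n(\varepsilon,\delta)$ be the supremum of the advantage over all $(\varepsilon,\delta)$-DP algorithms. Unless stated otherwise, the source and $\varepsilon>0$ are fixed as $n\to\infty$.

We use the Donsker–Varadhan inequality $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^Y$. If $\mathbb E_Qe^{\lambda Y}\le e^{\lambda^2s^2/2}$ for all $\lambda>0$, it gives

$$\mathbb E_PY\le\sqrt{2s^2\,\mathrm{KL}(P\|Q)}.\tag{2}$$

### 2.3 Existing Guarantees against Membership Inference

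**Theorem 2.1 (Humphries et al. [8]).** *For IID samples, $\mathtt{Adv}\le(e^\varepsilon-1+2\delta)/(e^\varepsilon+1)$.*

**Theorem 2.2 (Kontorovich et al. [11]).** *Let $\psi=\sup_x\frac1n\sum_i\mathrm{TV}(\mathrm{Law}(z_i\mid S_{-i}=x_{-i}),\mathcal D)$. Then $\mathtt{Adv}\le e^\varepsilon-1+\delta+\psi$.*

The term $\psi$ need not shrink with $n$. It equals 1 for a first-order Gaussian autoregression with any nonzero coefficient.

## 3 Bounds on Membership Inference without the IID Assumption

Our conditions restrict the type of dependence and place no limit on its strength.

**Definition 3.1.** A source is *one-sided nonsingular* if, almost surely, $z_1$ has a density with respect to $\mathcal D$ given $(z_t)_{t\le0}$.

It is *two-sided nonsingular* if there is an integer $p\ge0$ with the following property. For every $L\ge1$, almost surely, $(z_1,\dots,z_L)$ has a density with respect to $\mathcal D^L$ given $(z_t)_{t\notin[1,L+p]}$.

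The second condition implies the first. It holds with $p=0$ for Markov chains with a transition density and for the synthetic mixture of [8]. It also holds for any stationary process in $\mathbb R^d$ observed with additive IID noise that has a density.

We begin with independent samples.

**Lemma 3.1.** *Let $z_1,\dots,z_m$ be independent with laws $\nu_1,\dots,\nu_m$, and let $T$ be computed from them with $(\varepsilon,\delta)$-DP. Then*

$$\sum_{i=1}^m\big(1_T(z_i)-\nu_i(T)\big)\le m\tau+R+Y,$$

*where $R\ge0$, $\mathbb ER\le m\delta$, $\mathbb EY=0$, and $\mathbb Ee^{\lambda Y}\le e^{m\lambda^2/8}$ for all $\lambda$.*

*Proof.* Put $p_i=\nu_i(T)$ and $q_i=\Pr(z_i\in T\mid T,z_{<i})$. Hoeffding's lemma, applied to each martingale increment, shows that $Y=\sum_i(1_T(z_i)-q_i)$ has the stated properties.

Let $s_i=q_i(1-p_i)-e^\varepsilon p_i(1-q_i)$. The event $E=\{s_i>0\}$ depends only on $(T,z_{<i})$. For an independent $z'\sim\nu_i$,

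$$\mathbb E(s_i)_+=\Pr(E,\ z_i\in T,\ z'\notin T)-e^\varepsilon\Pr(E,\ z_i\notin T,\ z'\in T).$$

In the first probability, apply DP to train on $z'$ in place of $z_i$, and then exchange the names of $z_i$ and $z'$. This gives $\mathbb E(s_i)_+\le\delta$.

Let $\phi(x)=e^\varepsilon x/(1-x+e^\varepsilon x)$. Then $s_i=(q_i-\phi(p_i))(1-p_i+e^\varepsilon p_i)$, so $q_i\le\phi(p_i)+(s_i)_+$. The maximum of $\phi(x)-x$ on $[0,1]$ is $\tau$, attained at $x=1/(1+e^{\varepsilon/2})$. Take $R=\sum_i(s_i)_+$. □

For pure DP, this bound survives small changes in both Hamming distance and relative entropy.

**Lemma 3.2.** *Let $(S,S',X)$ be jointly distributed, with $S'$ constant outside a fixed set $I\subseteq[n]$. Let $\nu_{X,i}$ be laws on $\mathcal Z$ determined by $X$, and put*

$$K=\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(S'_I\mid X)\,\Big\|\,\bigotimes_{i\in I}\nu_{X,i}\Big).$$

*If $A$ is $(\varepsilon,0)$-DP and $T=A(S)$ uses independent coins, then*

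$$\mathbb E\sum_{i\in I}\big(1_T(z_i')-\nu_{X,i}(T)\big)\le|I|\tau+\sqrt{\tfrac{|I|}2\big(K+\varepsilon\,\mathbb E\,d_H(S,S')\big)}.$$

*Proof.* Let $P$ be the law of $(X,S',T)$. Define $Q$ by keeping the law of $X$, drawing $S'_I$ from $\bigotimes_i\nu_{X,i}$, and setting $T=A(S')$.

For fixed inputs, (1) gives $\mathrm{KL}(A(S)\|A(S'))\le\varepsilon\,d_H(S,S')$. The chain rule and convexity therefore give $\mathrm{KL}(P\|Q)\le K+\varepsilon\,\mathbb E\,d_H(S,S')$. Under $Q$, Lemma 3.1 applies conditionally on $X$, with $R=0$. Now use (2) with $s^2=|I|/4$. □

These lemmas yield the general result.

**Theorem 3.1 (Limiting advantage).**

*(a) For every source, $\liminf_n\mathtt{Adv}_n(\varepsilon,0)\ge\max\{\tau,\beta\}$.*

*(b) For a one-sided nonsingular source, $\limsup_n\mathtt{Adv}_n(\varepsilon,0)\le\tau+\beta$.*

*(c) For a two-sided nonsingular source and any $\delta_n\to0$, $\limsup_n\mathtt{Adv}_n(\varepsilon,\delta_n)\le\tau+\beta$.*

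*In particular, for ergodic sources the limits in (b) and (c) exist and equal $\tanh(\varepsilon/4)$.*

*Proof.* Every atomless standard Borel probability space is Borel isomorphic to $[0,1)$ with Lebesgue measure [10, Theorem 17.41]. We make this identification. Let $C_k(z)$ be the dyadic interval of length $2^{-k}$ containing $z$, and define the histogram

$$H_k(S)=\frac1n\sum_{i=1}^n\mathcal D(\,\cdot\mid C_k(z_i)).$$

By the ergodic theorem,

$$\lim_n\mathbb E\,\mathrm{TV}(H_k(S),\mathcal D)=\beta_k,\tag{3}$$

where $\beta_k$ is the bias computed on the level-$k$ partition. These partitions generate the Borel sets, so $\beta_k\uparrow\beta$.

*(a)* Add Laplace noise of scale $2/\varepsilon$ to the $2^k$ interval counts. Output the union of the intervals whose noisy count exceeds $n2^{-k}$. This is $\varepsilon$-DP, and its advantage tends to $\beta_k$.

For the other bound, split $[0,1)$ into $n^2$ equal intervals and let $q=e^{\varepsilon/2}/(1+e^{\varepsilon/2})$. Include each interval in $T$ independently, with probability $q$ if it contains a sample and $1-q$ otherwise. Replacing one sample changes the status of at most two intervals, so this is $\varepsilon$-DP. Its advantage is at least $2q-1-1/n=\tau-1/n$.

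*(b)* Fix $\eta>0$. We first modify a few samples to obtain bounded densities. Let $g$ be the density of $z_t$ given $z_{<t}$, and let $g_j$ be its average over level-$j$ intervals. By martingale convergence, $\mathbb E\,\mathrm{TV}(g,g_j)\le\eta$ for some $j$.

At each time $t$, use fresh coins and a maximal coupling of $g$ and $g_j$ to produce $z'_t$ from $z_{\le t}$. The process $(z_t')$ is stationary, and $\Pr(z_t'\ne z_t)\le\eta$. Given $(z_{<t},z'_{<t})$, the sample $z'_t$ has density $g_j\le2^j$. Hence

$$K_n:=\mathrm{KL}\big(\mathrm{Law}(z_1',\dots,z_n')\,\|\,\mathcal D^n\big)\le nj\ln2.$$

Next we find one partition that captures almost all of this divergence for every large $n$. Let $K_n^{(k)}$ be the same divergence after quantizing each coordinate at level $k$. Both $K_n$ and $K_n^{(k)}$ are superadditive in $n$, because the process is stationary and the reference measure is a product. Also $K_m^{(k)}\uparrow K_m$ as $k\to\infty$ [7]. By Fekete's lemma,

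$$\sup_k\lim_n\frac{K_n^{(k)}}n=\sup_k\sup_m\frac{K_m^{(k)}}m=\sup_m\frac{K_m}m=\lim_n\frac{K_n}n<\infty.$$

Choose $k$ with $\lim_n(K_n-K_n^{(k)})/n\le\eta$.

Apply Lemma 3.2 with $I=[n]$, $X=(C_k(z_i'))_{i\le n}$ and $\nu_{X,i}=\mathcal D(\cdot\mid C_k(z_i'))$. The chain rule gives $K=K_n-K_n^{(k)}$, so

$$\mathbb E\big[\hat{\mathcal D}_{S'}(T)-H_k(S')(T)\big]\le\tau+\sqrt{(1+\varepsilon)\eta/2}+o(1).$$

Replacing $S'$ by $S$ changes the left side by at most $2\eta$. Use (3) and let $\eta\to0$.

*(c)* Fix $L$ and $\gamma,\eta>0$. Let $g$ be the conditional density of $L$ consecutive samples from Definition 3.1. Choose $k$ so that its average $g_k$ over level-$k$ cubes satisfies $\mathbb E\,\mathrm{TV}(g,g_k)\le\eta$.

Take a window of $L+p$ consecutive positions in $[n]$. Let $I$ be its first $L$ positions, and put

$$W=\frac1L\sum_{i\in I}\big(1_T(z_i)-\mathcal D(T\mid C_k(z_i))\big)\le1.$$

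We bound $\Pr(W>\tau+2\gamma)$ by making two changes. First, give $A$ zeros in the last $p$ positions of the window, at the cost stated in (1). The experiment now depends only on $S_I$ and the samples outside the window. Second, draw $S_I$ from $g_k$ in place of $g$, which changes probabilities by at most $\eta$.

Now condition on the outside samples and on the intervals $C_k(z_i)$, $i\in I$. The samples in $I$ are then independent and uniform on those intervals. By Lemma 3.1 and the Markov and Chernoff inequalities, the event has probability at most $\delta_n/\gamma+e^{-2L\gamma^2}$. In the original experiment, therefore,

$$\mathbb EW\le\tau+2\gamma+e^{p\varepsilon}\big(\delta_n/\gamma+e^{-2L\gamma^2}+\eta+p\delta_n\big).$$

Tile $[n]$ with such windows, leaving fewer than $L+p$ positions over, and use (3):

$$\limsup_n\mathtt{Adv}_n(\varepsilon,\delta_n)\le\tau+\beta+2\gamma+\frac pL+e^{p\varepsilon}\big(e^{-2L\gamma^2}+\eta\big).$$

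Let $\eta\to0$, then $L\to\infty$, then $\gamma\to0$. □

## 4 Bounds for Gaussian Time Series

From now on the source is real, centered and Gaussian, with spectral density $f$:

$$r_t=\mathbb E[z_0z_t]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm it\theta}f(\theta)\,d\theta,\qquad r_0=1.$$

Then $r_t\to0$, $\sup_{t\ne0}|r_t|<1$, and the source is ergodic. Write $\Sigma$ for the covariance of $S$ and $\Sigma_I$ for a principal submatrix.

A zero $\theta_0$ has *infinite order* if $f(\theta)=O(|\theta-\theta_0|^j)$ near $\theta_0$ for every $j$. *Smooth* means $C^\infty$ on the circle, which is equivalent to $r_t$ decaying faster than every power of $t$.

**Theorem 4.1 (Finite-order zeros).** *If $f$ is smooth and has no zero of infinite order, then $\mathtt{Adv}_n(\varepsilon,\delta_n)\to\tau$ for every $\delta_n\to0$.*

*Proof.* An accumulation point of zeros would have infinite order, so the zeros are finite in number. They are symmetric about 0. Hence $f(\theta)\ge|P(e^{\mathrm i\theta})|^2$ for a real polynomial $P(x)=\sum_{j=0}^pa_jx^j$ with $a_0\ne0$.

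We can therefore write $z_t=x_t+\sum_ja_j\xi_{t-j}$, where $\xi$ is standard Gaussian white noise independent of the process $x$. Condition on $x$ and on $(\xi_s)_{s\notin[1,L]}$. This fixes every $z_t$ with $t\notin[1,L+p]$ and leaves $(z_1,\dots,z_L)$ an invertible affine image of $(\xi_1,\dots,\xi_L)$. The source is thus two-sided nonsingular, and Theorem 3.1 applies. □

For pure DP, much less is needed. We first treat well-conditioned subsets of the samples.

**Lemma 4.1.** *Suppose $\Sigma_I\succeq\lambda\,\mathrm{Id}$ with $0<\lambda<1$. There is a vector $X$ given which the samples $z_i$, $i\in I$, are independent with laws $\nu_{X,i}=N(X_i,\lambda)$. The average $\bar\nu$ of these laws satisfies*

$$\mathbb E\,\mathrm{TV}(\bar\nu,\mathcal D)\le\sqrt{\frac{B_n}{4|I|}},\qquad B_n=\frac1\lambda+2\sum_{t=1}^n\frac{|r_t|}{1-|r_t|}.$$

*Proof.* Write $S_I=X+\sqrt\lambda\,\xi$, where $X$ has covariance $\Gamma=\Sigma_I-\lambda\,\mathrm{Id}$ and $\xi$ is independent white noise. Let $h_k$ be the orthonormal Hermite polynomials. By Mehler's formula, the density of $\nu_{X,i}$ with respect to $\mathcal D=N(0,1)$ is

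$$\sum_{k\ge0}(1-\lambda)^{k/2}\,h_k\big(X_i/\sqrt{1-\lambda}\big)\,h_k(z).$$

Orthogonality gives $\mathbb E\chi^2(\bar\nu\|\mathcal D)=|I|^{-2}\sum_{i,j}\sum_{k\ge1}(\Gamma_{ij})^k\le B_n/|I|$. Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. □

If $\Sigma\succeq\lambda\,\mathrm{Id}$, applying Lemma 3.1 conditionally on $X$ gives the finite-sample bound

$$\mathtt{Adv}_n(\varepsilon,\delta)\le\tau+\delta+\sqrt{B_n/(4n)}.\tag{4}$$

For example, when $r_t=0.99^{|t|}$ we may take $\lambda=1/199$, and the last term is below $19/\sqrt n$. At $n=10\,000$, $\varepsilon=1$ and $\delta=10^{-5}$, the advantage is below $0.44$. Theorem 2.1 gives about $0.46$ for IID data.

To find well-conditioned subsets, we use the restricted invertibility theorem of Spielman and Srivastava [17, Theorem 2] in the following form. Let $0\preceq\Pi\preceq\mathrm{Id}$ be an $N\times N$ matrix with constant diagonal $\mu>0$, and let $0<\gamma<1$. Then some set $I$ with $|I|\ge\lfloor\gamma^2\mu N\rfloor$ satisfies $\Pi_I\succeq(1-\gamma)^2\mu\,\mathrm{Id}$.

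**Theorem 4.2 (Pure DP).** *Let $\rho$ be the fraction of $[-\pi,\pi]$ on which $f$ vanishes. Then*

$$\limsup_n\mathtt{Adv}_n(\varepsilon,0)\le\tau+3\sqrt{\frac{\varepsilon\rho}{2(1-\rho)}}.$$

*In particular, $\mathtt{Adv}_n(\varepsilon,0)\to\tau$ whenever $f>0$ almost everywhere.*

*Proof.* Fix $\alpha\in(\rho,1)$. Choose $\lambda_0,\gamma\in(0,1)$ so that the fraction $\mu$ of frequencies with $f\ge\lambda_0$ satisfies $\gamma^2\mu\ge1-\alpha$. Let $\Pi$ be the Toeplitz matrix with symbol $1_{\{f\ge\lambda_0\}}$. It has diagonal $\mu$, and it satisfies $0\preceq\Pi\preceq\mathrm{Id}$ and $\Sigma\succeq\lambda_0\Pi$.

By restricted invertibility, every $V\subseteq[n]$ contains a set $I$ of size $\lfloor(1-\alpha)|V|\rfloor$ with $\Sigma_I\succeq\lambda\,\mathrm{Id}$, where $\lambda=\lambda_0(1-\gamma)^2\mu$. For fixed $J$, remove such sets $I_0,\dots,I_{J-1}$ from $[n]$ in succession. Then $|I_j|/n\to a_j=(1-\alpha)\alpha^j$.

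For each $j$, apply Lemma 3.2 with $S'$ equal to $S$ on $I_j$ and zero elsewhere, and with $X$ from Lemma 4.1. Here $K=0$, $d_H(S,S')\le n-|I_j|$ and $B_n=o(n)$. Summing over $j$, and charging 1 for each remaining position, gives

$$\limsup_n\mathtt{Adv}_n(\varepsilon,0)\le\tau+\alpha^J+\sqrt{\varepsilon/2}\,\sum_{j\ge0}\sqrt{a_j(1-a_j)}.$$

The last sum is at most

$$\sqrt{\alpha(1-\alpha)}+\frac{\sqrt{\alpha(1-\alpha)}}{1-\sqrt\alpha}\le3\sqrt{\frac\alpha{1-\alpha}}.$$

Let $J\to\infty$ and $\alpha\downarrow\rho$. The final claim follows from Theorem 3.1(a). □

## 5 Attacks That Exploit Spectral Zeros

A zero of $f$ gives approximate linear checks on the training set. If these checks are precise enough, an algorithm can undo the replacement of a few samples. It can then describe the samples in detail while remaining private.

### 5.1 Typical Training Sets Are Rigid

Fix a frequency $\theta_0$, take $n$ large, and let $M=\lceil\sqrt n\,\rceil$. For $v\in\mathbb R^n$ and $1\le t\le n-M$, define

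$$(Fv)_t=2^{-M}\sum_{s=0}^M\binom Ms e^{-\mathrm i\theta_0(t+s)}v_{t+s}.$$

Put $\sigma^2=\mathbb E|(FS)_t|^2$. For every $w\in(0,\pi)$,

$$\sigma^2=\frac1{2\pi}\int\cos^{2M}\!\Big(\frac{\theta-\theta_0}2\Big)f(\theta)\,d\theta\le\sup_{|\theta-\theta_0|\le w}f(\theta)+e^{-Mw^2/4}.\tag{5}$$

Divide $[-n,n)$ into *cells* of width $n^{-3}$. Let $G$ be the set of $S\in[-n,n)^n$ such that:

- $|(FS)_t|\le n\sigma$ for all $t$;
- the samples lie in distinct cells;
- every sample is more than $n^{-6}$ from the endpoints of its cell.

Each filter condition fails with probability at most $n^{-2}$, by Chebyshev's inequality. Each pair of samples shares a cell with probability $O(n^{-3})$, since $\sup_{t\ne0}|r_t|<1$. Each sample is too near an endpoint, or outside $[-n,n)$, with probability $O(n^{-3})$. Hence $\Pr(S\in G)=1-O(1/n)$.

**Lemma 5.1.** *Let $S,S'\in G$, $v=S-S'$ and $M<t\le n-M$. Let $s_1,\dots,s_d$ be the indices $s\ne t$ with $|s-t|\le M$ and $v_s\ne0$. If $d\le M$, then*

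$$|v_t|\le2n(2M+1)\,\sigma\,\Lambda\sum_{j=0}^d\binom{2M}j,\qquad\Lambda=\prod_{i=1}^d\frac{2M}{|s_i-t|}.$$

*Proof.* For $0\le a\le2M$, put

$$y_a=e^{-\mathrm i\theta_0(t-M+a)}v_{t-M+a},\qquad P(a)=\prod_{i=1}^d\frac{t-M+a-s_i}{t-s_i}.$$

Then $P(M)=1$, $P(a)y_a=0$ for $a\ne M$, and $|P|\le\Lambda$ on $[0,2M]$. In the Newton expansion $P(a)=\sum_{j\le d}c_j\binom aj$, the coefficient $c_j$ is a $j$th finite difference, so $|c_j|\le2^j\Lambda$. Expanding $4^{-M}\sum_a\binom{2M}aP(a)y_a$ gives

$$4^{-M}\binom{2M}My_M=\sum_{j\le d}\frac{c_j}{2^j}\binom{2M}j\Big[2^{-(2M-j)}\sum_b\binom{2M-j}by_{j+b}\Big].$$

By Vandermonde's identity, each bracket is a convex combination of the values $(Fv)_u$ with $t-M+j\le u\le t$. Its modulus is therefore at most $2n\sigma$. Finally, $4^{-M}\binom{2M}M\ge1/(2M+1)$. □

Whenever this bound is at most $n^{-6}$, the samples $z_t$ and $z'_t$ lie in the same cell.

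### 5.2 One Zero Can Defeat Approximate DP

For $S\in G$, let $U(S)$ be the union of the cells containing $z_t$ for $M<t\le n-M$. The following algorithm uses propose-test-release [6].

> **Algorithm 2: Stable release of occupied cells**
> 1. Set $k=\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$. Draw $N\in\{0,\dots,2k\}$ with $\Pr(N=a)\propto e^{-\varepsilon|a-k|}$.
> 2. If $d_H(S,G)\le N$, output $U(S')$ for a nearest $S'\in G$. Otherwise output $\emptyset$.

**Theorem 5.1 (Infinite-order zeros).** *If $f$ has a zero of infinite order, then $\mathtt{Adv}_n(\varepsilon,\delta)\to1$ for all $\varepsilon>0$ and $\delta\in(0,1)$.*

*Proof.* Let $\theta_0$ be the zero. With $w=M^{-1/4}$, (5) shows that $\sigma$ decays faster than every power of $n$. So, for large $n$,

$$4k\le M\quad\text{and}\quad\sigma\le n^{-8k-9}.\tag{6}$$

Suppose two elements of $G$ differ in at most $4k+1$ positions. At any position $t\in(M,n-M]$ where they differ, Lemma 5.1 applies with $d\le4k$ and gives

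$$|v_t|\le2n(2M+1)^{8k+1}\sigma\le n^{8k+3}\sigma\le n^{-6}.$$

The two elements therefore have the same set $U$.

The bit $1\{d_H(S,G)\le N\}$ is $(\varepsilon,\delta)$-DP. Indeed, the distance has sensitivity 1, consecutive probabilities of $N$ differ by a factor $e^{\pm\varepsilon}$, and each endpoint has probability at most $e^{-\varepsilon k}\le\delta$.

If two adjacent inputs can both pass the test, their nearest points in $G$ are within distance $4k+1$, so they release the same set. For any adjacent pair, the output is thus a common function of the private bit. Hence Algorithm 2 is $(\varepsilon,\delta)$-DP on all of $\mathbb R^n$.

When $S\in G$, the output is $U(S)$. This set contains at least $n-2M$ samples and has $\mathcal D$-measure at most $n^{-2}$. The advantage is $1-O(n^{-1/2})$. □

By a diagonal argument, the conclusion also holds along some sequence $\delta_n\to0$. Theorems 4.1 and 5.1 therefore give an exact dichotomy for smooth densities.

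**Corollary 5.1.** *Let $f(\theta)\propto\exp(-|\sin(\theta/2)|^{-1/2})$. The source is one-sided nonsingular, and $\mathtt{Adv}_n(\varepsilon,0)\to\tanh(\varepsilon/4)$ for every $\varepsilon$. Nevertheless,*

$$\mathtt{Adv}_n\big(n^{-1/25},\,\exp(-n^{1/25})\big)\to1.$$

*Proof.* By the Szegő–Kolmogorov formula [14], the conditional variance of a sample given its past is $\exp(\frac1{2\pi}\int\ln f)>0$. So Theorem 3.1(b) applies.

Taking $\theta_0=0$ and $w=M^{-2/5}$ in (5) gives $\sigma=O(\exp(-n^{1/10}/8))$. Since $k=\lceil n^{2/25}\rceil$, condition (6) holds for large $n$, and the preceding proof applies unchanged. □

### 5.3 Band-Limited Data Weakens Pure DP

By Theorem 4.2, a pure DP algorithm with small $\varepsilon$ cannot release the occupied cells. It can, however, release a coloring of the cells that is slightly unbalanced on most blocks of consecutive samples.

Fix a block length $L$. Divide the first $mL$ positions into $m=\lfloor n/L\rfloor$ consecutive blocks. For a $\pm1$ coloring $\chi$ of the cells and a block $B$, define

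$$Y_B(\chi,S)=L^{-1/2}\sum_{t\in B}\chi(z_t),\qquad G_\chi=\{S\in G:\ Y_B(\chi,S)\ge\tfrac12\text{ for every }B\}.$$

> **Algorithm 3: Release of a coloring**
> 1. Draw $\chi$ with probability proportional to $\exp(-\varepsilon\,d_H(S,G_\chi)/2)$, where $d_H(S,\emptyset)=n$.
> 2. Output the union $T$ of the cells colored $+1$.

This is the exponential mechanism [12] with a score of sensitivity 1, so it is $\varepsilon$-DP.

**Theorem 5.2 (Band-limited sources).** *If $f$ vanishes on an interval, there are constants $c,C>0$, depending only on $f$, such that for all $\varepsilon\in(0,1]$,*

$$c\sqrt\varepsilon\le\liminf_n\mathtt{Adv}_n(\varepsilon,0)\le\limsup_n\mathtt{Adv}_n(\varepsilon,0)\le C\sqrt\varepsilon.$$

*Proof.* The upper bound is Theorem 4.2. For the lower bound, let $\theta_0$ be the center of the interval. By (5), $\sigma\le e^{-c_0M}$ for some $c_0>0$. Choose $\kappa\in(0,1)$ with $\kappa\ln(2e^3/\kappa)\le c_0/2$, and run Algorithm 3 with $L=\lceil36000/(\kappa\varepsilon)\rceil$. Fix $S\in G$ and write $Y_B=Y_B(\chi,S)$.

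*The law of the coloring.* Under the uniform law $Q$ on colorings, the $Y_B$ are independent normalized sums of random signs, because the samples occupy distinct cells. The Paley–Zygmund inequality and symmetry give $Q(Y_B\ge\frac12)\ge3/32>e^{-3}$. So $Q(S\in G_\chi)\ge e^{-3m}$.

The output law $P$ therefore has density at most $\exp(3m-\varepsilon\,d_H(S,G_\chi)/2)$ with respect to $Q$. Taking logarithms and using $\mathrm{KL}\ge0$,

$$\mathrm{KL}(P\|Q)\le3m,\qquad\mathbb E_P\,d_H(S,G_\chi)\le6m/\varepsilon.\tag{7}$$

Since $\mathbb E_Qe^{Y_B^2/4}\le\sqrt2$, the Donsker–Varadhan inequality also gives

$$\mathbb E_P\sum_BY_B^2\le14m.\tag{8}$$

*Few blocks are near many changes.* Let $S'$ be a nearest point of $G_\chi$, and let $J$ be the set of positions where it differs from $S$. Put $J=[n]$ if $G_\chi$ is empty. Call $t$ *crowded* if $|J\cap[t-\ell,t+\ell]|>\kappa\ell$ for some integer $\ell\ge L$. Call a block *bad* if it contains a crowded position or one of the first or last $M$ positions. When $G_\chi$ is empty, every block is bad.

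The interval witnessing that $t$ is crowded contains the block of $t$. Choose one such interval for each crowded position, and pass to a minimal subfamily with the same union. It covers each point at most twice, so its total length is at most $6|J|/\kappa$. By (7), the number $N_{\rm bad}$ of bad blocks satisfies, for large $n$,

$$\mathbb E_PN_{\rm bad}\le\frac{36m}{\kappa\varepsilon L}+2M\le\frac m{900}.$$

*The other blocks keep their cells.* Let $t$ lie in a block that is not bad. In Lemma 5.1 we then have $d\le\kappa M$. Sort the distances $|s_i-t|$ as $\ell_1\le\dots\le\ell_d$.

Because $t$ is not crowded, $\ell_i\ge i/\kappa$ when $i>\kappa L$. For $i\le\kappa L$, we have $\ell_i\ge1\ge i/(\kappa L)$. Hence

$$\Lambda\le L^L\frac{(2\kappa M)^d}{d!}\le L^Le^{2\kappa M},\qquad\sum_{j\le d}\binom{2M}j\le(2e/\kappa)^{\kappa M}.$$

Lemma 5.1 gives $|z_t-z_t'|\le2n(2M+1)L^Le^{-c_0M/2}\le n^{-6}$ for large $n$. So $S$ and $S'$ occupy the same cells throughout the block, and $Y_B\ge\frac12$.

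*The advantage.* Bounding the bad blocks by Cauchy–Schwarz and (8),

$$\mathbb E_P\sum_BY_B\ge\frac12\Big(m-\frac m{900}\Big)-\sqrt{\frac m{900}\cdot14m}\ge\frac m3.$$

Thus $\mathbb E_P\hat{\mathcal D}_S(T)\ge\frac12+\frac1{6\sqrt L}-o(1)$.

Under $Q$, the sum $\sum_{\text{cells }E}\mathcal D(E)\chi(E)$ satisfies the hypothesis of (2) with $s^2=n^{-3}$. By (7), its expectation under $P$ is at most $\sqrt{6m/n^3}$. So $\mathbb E_P\mathcal D(T)\le\frac12+o(1)$.

These estimates are uniform over $S\in G$, and $\Pr(S\in G)\to1$. The limit inferior of the advantage is at least $1/(6\sqrt L)\ge c\sqrt\varepsilon$. □

## 6 Discussion

### 6.1 Correlation Strength Is a Poor Guide to Risk

An autoregression with coefficient 0.99 has the IID limit. By contrast, start from white noise and remove a narrow band of frequencies with a smooth filter. The resulting source is unbiased, every finite set of its samples has a joint density, and its correlations can be made uniformly as small as desired. Yet it violates the bound of Theorem 2.1 under pure DP for small $\varepsilon$, and it admits advantage tending to 1 under approximate DP. A representative training set, as recommended in [8], is therefore not sufficient by itself.

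### 6.2 Scope of the Results

As in [8], the adversary is not told the position of the challenge sample. Our bounds do not address inference about a named position, and records containing their own timestamps do not form a stationary source.

Theorem 3.1 has no uniform rate. A chain that remains in one subpopulation for much longer than $n$ steps behaves like a biased source at that sample size. Algorithms 2 and 3 use the time order of the samples and are built to leak. They show what DP alone permits, and we make no claim that standard training algorithms behave this way.

Two cases remain open. We bound, but do not compute, the limit for biased sources. We also do not determine the pure-DP limit for smooth $f$ whose zero set has positive measure and contains no interval.

## 7 Related Work

### 7.1 Privacy and Generalization with Dependent Data

The later version of [8] suggests that particular dependent distributions might admit bounds near the IID one. The closest general guarantee is Theorem 2.2. For sources whose empirical averages have sub-Gaussian concentration, max-information [5] gives an $O(\sqrt\varepsilon)$ bound with a source-dependent constant. Theorem 3.1 removes both losses for nonsingular ergodic sources, without assuming concentration.

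Pufferfish and Bayesian analyses of temporal data [2, 16, 21] protect a specified record and pay for its influence on its neighbors. Recent work on private Gaussian time series [9] concerns the accuracy of spectral estimation. We know of no earlier result that relates membership advantage to the zeros of a spectral density.

### 7.2 Sources of the Techniques

We do not claim the IID constant as a contribution. It is the extremal total variation distance between laws whose likelihood ratio varies by a factor $e^\varepsilon$ [3]. Conditioning sequentially on the output, as in Lemma 3.1, appears in [13, 18]. The use of (2) follows [15], and approximating divergence rates by finite partitions is classical [7].

De [4] and Rogers et al. [13] separate pure from approximate DP using specially constructed, code-like distributions. Section 5 finds such a separation in a fixed Gaussian time series. That unused frequencies act as parity checks is known from signal processing [19], and the distinction between prediction and interpolation goes back to Kolmogorov (see [14]). Algorithm 3 uses a distance score of the kind studied in [1].

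## 8 Conclusion

For nonsingular stationary sources, the long-run excess of the membership advantage over its IID value is at most the bias of the source, whatever the correlation. Dependence can also cause lasting harm when it lets some samples be recomputed precisely from others. For Gaussian sources, this risk is governed by the zeros of the spectral density, and pure DP withstands it far better than approximate DP.
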